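# COUNTERFACTUAL FAIRNESS AND UTILITY WITHOUT INVERTIBILITY: THE EXACT RANGE AND SHAPES OF THE PARETO FRONTIER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Counterfactual fairness (CF) costs accuracy, and a predictor can recover part of that cost by keeping a fraction $\epsilon$ of each individual's counterfactual gap. In invertible causal models with two groups, the best such predictor under squared loss is known to interpolate linearly between the fair and Bayes predictors. We extend this theorem to models with no invertibility, no independence assumption, and any number of groups. We determine the exact interval of possible excess risks in terms of the cost of exact CF, the mean squared counterfactual gap, and a spectral gap $\gamma$. Invertible models have $\gamma=1$, where the interval shrinks to the known formula. In general, linear interpolation is within a factor $(1+\gamma)^2/(4\gamma)$ of optimal, and this factor is sharp. We then characterize, up to closure, all curves that occur as frontiers. For squared loss they are described by explicit semidefinite conditions. For cross-entropy they are, up to scale, all continuous nonnegative convex curves that vanish at $\epsilon=1$.

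## 1 INTRODUCTION

Predictions used in lending, hiring and medicine are judged by their accuracy and by how they treat individuals. Counterfactual fairness (Kusner et al., 2017) asks that a person's prediction be unaffected by an intervention on the sensitive attribute. This can be expensive, so a decision maker needs to know how much accuracy each degree of relaxation returns.

Existing answers take the form of a straight line. For demographic parity, Chzhen & Schreuder (2022) showed that the optimal relaxed regressor is a convex combination of the fair and Bayes regressors. For invertible causal models, Zhou et al. (2024) found the optimal predictor under exact CF. Anonymous (2026), the work we build on, imposed in the same models the constraint

$$|\phi_1(u)-\phi_0(u)|\le\epsilon|\delta(u)|,\qquad \epsilon\in[0,1]. \tag{1}$$

Here $\phi_a(u)$ is the prediction for latent state $u$ in group $a$, and $\delta(u)$ is the gap of the Bayes predictor. Their Theorem 3.2 shows that linear interpolation is optimal under squared loss, with excess risk

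$$\pi(1-\pi)(1-\epsilon)^2\,\mathbb E[\delta(U)^2], \tag{2}$$

where $\pi$ is the proportion of group 1. Generali Lince et al. (2026) also obtain a convex combination, for a distributional version of CF in which noise is resampled. Their latent variable is again assumed to be recoverable from the observations.

When the latent state cannot be recovered, one observation has many possible counterfactuals (De Lara et al., 2024), and the constraints of different individuals become linked. Nilforoshan et al. (2022) showed that an exactly fair policy must then be constant on the recurrent classes of a Markov chain. The optimization no longer separates over individuals, which is the step on which (2) rests. Anonymous (2026) studies this case experimentally. We determine how far the frontier can depart from (2) and which frontiers are possible.

Our results are the following.

- We give the exact range of the squared-loss frontier in terms of three parameters of the model (Theorem 3.2). Formula (2) is a special case. For two groups independent of $U$, it holds if and only if $\delta(U)$ is determined by the observations (Proposition 3.1).
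- We find the worst-case loss of linear interpolation at every $\epsilon$ (Corollary 3.3). For two equal groups and counterfactuals with a positive joint density, the factor is at most $9/8$ (Corollary 3.4).
- We characterize the attainable frontiers under both losses (Theorems 4.1 and 4.2).

Three tools come from elsewhere. The lower bound uses the chord argument behind the inequality of Kantorovich (1948). It also uses the Laplacian resolvent, which Petersen et al. (2021) apply to individual fairness. Describing projections by Gram matrices follows Taylor et al. (2017). The main new step is to construct causal models that attain these quadratic bounds under the pointwise constraint (1).

## 2 SETUP

We work with a structural causal model (Pearl, 2009) with latent state $U$, sensitive attribute $A$, covariates $X=x_A(U)$, and a square-integrable real target $Y$. All spaces are standard Borel, and the joint law of $(U,A)$ is arbitrary. Write $Z=(X,A)$. Predictors are elements of $L^2(P_Z)$, with norm $\|\cdot\|$. The Bayes predictor is $\phi^\star(Z)=\mathbb E[Y\mid Z]$.

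A *two-group model* is one in which $A\sim\mathrm{Bernoulli}(\pi)$ is independent of $U$ and $0<\pi<1$. In such a model we put $X_a=x_a(U)$ and $\delta(U)=\phi^\star(X_1,1)-\phi^\star(X_0,0)$. Every model we construct is a two-group model with $\mathbb E[Y\mid U,A]=\phi^\star(Z)$, so its Bayes gap is the same whether defined from $Z$ or from $(U,A)$.

**Fairness relaxation.** Given $U$, draw an independent copy $A'$ of $A$, and let $Z'=(x_{A'}(U),A')$. Define

$$\Delta\phi=\phi(Z)-\phi(Z'),\qquad K_\epsilon=\{\phi:\ |\Delta\phi|\le\epsilon|\Delta\phi^\star|\ \text{almost surely}\}.$$

In a two-group model this is exactly (1). The exactly fair predictors form the closed subspace $\mathcal N=K_0$.

**Risk and frontier.** The excess squared risk of $\phi$ is $\|\phi-\phi^\star\|^2$. The Pareto frontier is

$$F(\epsilon)=\inf_{\phi\in K_\epsilon}\|\phi-\phi^\star\|^2 .$$

For binary $Y$, let $d(a\|b)$ be the Kullback–Leibler divergence between Bernoulli laws with means $a$ and $b$. The cross-entropy frontier $F_{\rm CE}(\epsilon)$ is the infimum of $\mathbb E\,d(\phi^\star(Z)\|\phi(Z))$ over $[0,1]$-valued $\phi\in K_\epsilon$.

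**Three parameters.** Define the quadratic form

$$\mathcal E(\phi)=\tfrac12\mathbb E(\Delta\phi)^2=\|\phi\|^2-\mathbb E\big[\mathbb E[\phi(Z)\mid U]^2\big].$$

It vanishes exactly on $\mathcal N$. Let $\phi^{\rm cf}$ be the orthogonal projection of $\phi^\star$ onto $\mathcal N$, and let $m=\phi^\star-\phi^{\rm cf}$. Set

$$V=\|m\|^2,\qquad D=\mathcal E(\phi^\star)=\mathcal E(m),\qquad \gamma=\inf_{0\ne f\perp\mathcal N}\frac{\mathcal E(f)}{\|f\|^2},$$

with $\gamma=1$ if $\mathcal N^\perp=\{0\}$. Then $0\le\gamma\le1$ and $\gamma V\le D\le V$.

The number $V$ is the cost of exact CF. In a two-group model, $D=\pi(1-\pi)\mathbb E[\delta(U)^2]$. The number $\gamma$ is the spectral gap of the Markov chain $Z\to U\to Z'$, and it does not depend on $Y$.

If $U$ is a function of $Z$, then $\gamma=1$. Indeed, $\mathbb E[f\mid U]$ then belongs to $\mathcal N$, so it vanishes whenever $f\perp\mathcal N$.

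## 3 RELAXED COUNTERFACTUAL FAIRNESS PREDICTORS

In place of pointwise minimization, we use a single projection. Write $\phi^\epsilon_{\rm lin}=(1-\epsilon)\phi^{\rm cf}+\epsilon\phi^\star$ and $C=K_1\cap\mathcal N^\perp$. All proofs are in Appendix A.

**Proposition 3.1.** *The following hold in every model.*

*(i) The optimal predictor $\phi^\epsilon$ exists and is unique, and $\phi^\epsilon-\phi^{\rm cf}$ is the projection of $m$ onto $\epsilon C$.*

*(ii) The function $\sqrt F$ is continuous, convex and nonincreasing. The predictor $\phi^\epsilon_{\rm lin}$ is feasible and has excess risk $(1-\epsilon)^2V$. If it is optimal at one $\epsilon\in(0,1)$, it is optimal at all levels.*

*(iii) We have $F(\epsilon)\ge(1-\epsilon)^2D$. For any $\epsilon<1$, equality holds if and only if $\mathbb E[\phi^\star(Z)\mid U]$ is almost surely a function of $Z$. That function is then $\phi^{\rm cf}$, and $\phi^\epsilon=\phi^\epsilon_{\rm lin}$. In a two-group model, the condition says that $\delta(U)$ is a function of $Z$.*

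Part (iii) recovers Theorem 3.2 of Anonymous (2026) and gives the weakest hypothesis under which (2) is correct. In every other two-group model, (2) understates the cost of fairness at all $\epsilon<1$.

### 3.1 REGRESSION TASK: SQUARED LOSS

Define

$$\Phi(\epsilon)=\sup_{\lambda\ge0}B(\lambda),\qquad B(\lambda)=\frac{\lambda(D+\lambda\gamma V)}{(1+\lambda)(1+\lambda\gamma)}-\lambda\epsilon^2D .$$

Our main theorem identifies the values that the frontier can take.

**Theorem 3.2 (exact range).** *In every model and for every $\epsilon\in[0,1]$,*

$$\Phi(\epsilon)\le F(\epsilon)\le(1-\epsilon)^2V. \tag{3}$$

*Conversely, fix $\gamma,\epsilon\in(0,1)$, $V>0$ and $D\in[\gamma V,V]$. Every number in $[\Phi(\epsilon),(1-\epsilon)^2V]$ equals $F(\epsilon)$ for some finite two-group model with parameters $(V,D,\gamma)$.*

When $\gamma=1$, both ends of (3) equal $(1-\epsilon)^2D$. When $\gamma V<D<V$, the lower end is attained by a model in which $Z$ takes only three values. Its optimal predictor has gap $+\epsilon\delta(u)$ for some individuals and $-\epsilon\delta(u)$ for the others. Thus replacing (1) by the equality $\phi_1-\phi_0=\epsilon\delta$, which is harmless in invertible models, can exclude the optimum.

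Eliminating $D$ gives a closed form.

**Corollary 3.3 (cost of linear interpolation).** *Suppose $\gamma>0$, and let $\kappa=(1+\gamma)^2/(4\gamma)$. Then*

$$F(\epsilon)\ \ge\ V\Big(\sqrt{1+(\kappa-1)\epsilon^2}-\epsilon\sqrt\kappa\Big)^2\ \ge\ \frac{(1-\epsilon)^2V}{\kappa}. \tag{4}$$

*For all $\gamma,\epsilon\in(0,1)$, the first inequality is an equality in some two-group model with $V>0$. If $1/\gamma$ is an integer, that model can have $\pi=1/2$. Hence $\phi^\epsilon_{\rm lin}$ has excess risk at most $\kappa F(\epsilon)$, and no smaller factor depending only on $\gamma$ is valid.*

Since $\kappa=1+(1-\gamma)^2/(4\gamma)$, the loss from interpolating is of second order in $1-\gamma$. The relative error of formula (2) can be of first order, since $D=\gamma V$ is possible.

For diffuse counterfactuals, the spectral gap need not be known.

**Corollary 3.4 (diffuse counterfactuals).** *In a two-group model, suppose that $P_{X_0}\otimes P_{X_1}$ is absolutely continuous with respect to the law of $(X_0,X_1)$. Then $\phi^{\rm cf}=\mathbb EY$, and (4) holds with $\gamma$ replaced by $\min(\pi,1-\pi)$. For all $\pi,\epsilon\in(0,1)$, the first inequality is attained in this class with $V>0$.*

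The hypothesis holds whenever $(X_0,X_1)$ has an everywhere positive density, however strongly the two are correlated. For $\pi=1/2$ the factor is $\kappa=9/8$.

### 3.2 CLASSIFICATION TASK: CROSS-ENTROPY LOSS

The guarantee transfers to classification when the Bayes probabilities stay away from 0 and 1.

**Corollary 3.5.** *Suppose $Y$ is binary, $\gamma>0$, and $\phi^\star\in[\rho,1-\rho]$ for some $\rho>0$. Then the excess cross-entropy of $\phi^\epsilon_{\rm lin}$ is at most $\kappa F_{\rm CE}(\epsilon)/(4\rho(1-\rho))$.*

## 4 ATTAINABLE FRONTIERS

Theorem 3.2 concerns one fairness level at a time. We now ask which values can occur together at different levels.

### 4.1 SQUARED LOSS

Fix levels $0=\epsilon_0<\epsilon_1<\dots<\epsilon_n<\epsilon_{n+1}=1$. Let $\mathcal S\subset\mathbb R^{n+1}$ be the set of diagonals of positive semidefinite matrices $(R_{ij})_{0\le i,j\le n}$ that satisfy

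$$\epsilon_i\,|R_{i0}-R_{ij}|\le\epsilon_j\,(R_{i0}-R_{ii}),\qquad 1\le i\le n,\quad 1\le j\le n+1, \tag{5}$$

with the convention $R_{i,n+1}=0$.

**Theorem 4.1 (all squared-loss frontiers).** *The set $\mathcal S$ is a closed convex cone with nonempty interior.*

*(i) In every model, $(F(\epsilon_0),\dots,F(\epsilon_n))\in\mathcal S$.*

*(ii) For every $\pi\in(0,1)$, each interior point of $\mathcal S$ is attained exactly by a two-group model with group proportion $\pi$, standard Gaussian covariates and a linear Bayes predictor.*

*(iii) A continuous function $f$ on $[0,1]$ with $f(1)=0$ is a uniform limit of frontiers if and only if $(f(\epsilon_0),\dots,f(\epsilon_n))\in\mathcal S$ for every finite choice of levels.*

Invertible models produce only the ray through $((1-\epsilon_i)^2)_i$, whereas general models fill a cone of full dimension. A linear inequality between frontier values holds in all causal models exactly when it holds on $\mathcal S$, which is a semidefinite program. In the models constructed for (ii), the $n+2$ optimal predictors are affinely independent. The optimal path can therefore have arbitrarily large dimension.

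### 4.2 CROSS-ENTROPY LOSS

Under cross-entropy, convexity is the only restriction on shape.

**Theorem 4.2 (all cross-entropy shapes).** *A continuous function $f$ on $[0,1]$ is a uniform limit of normalized frontiers $F_{\rm CE}/F_{\rm CE}(0)$ if and only if it is nonnegative and convex, with $f(0)=1$ and $f(1)=0$. Finite two-group models with any prescribed $\pi$ and with $0<\phi^\star<1$ suffice.*

The two losses thus differ in what a relaxation guarantees. Moving to $\epsilon=1/2$ always removes at least three quarters of the cost of exact CF under squared loss. Under cross-entropy, the best general guarantee is one half.

## 5 A WORKED EXAMPLE

Let $\pi=3/4$, let $U$ be uniform on $\{1,7\}$, and let $Y=X=AU$. The latent state is visible only in group 1. Here $\gamma=1/4$, $V=39/4$ and $D=75/16$. At $\epsilon=5/9$, consider

$$\phi(0,0)=\tfrac74,\qquad \phi(1,1)=\tfrac74-\tfrac59,\qquad \phi(7,1)=\tfrac74+\tfrac{35}9 .$$

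This predictor is feasible. Its excess risk is $637/432$, which equals the lower bound $(7/18)^2V$ from (4), so it is optimal. It reverses the sign of the gap for individuals with $U=1$.

| Quantity | Value at $\epsilon=5/9$ |
|---|---|
| Formula (2) | $400/432$ |
| True frontier | $637/432$ |
| Excess risk of linear interpolation | $832/432$ |

## 6 DISCUSSION

The theorem for invertible models makes two claims: a formula for the cost of fairness, and the optimality of linear interpolation. Without invertibility they behave differently. The formula can be too small by a factor $1/\gamma$. Interpolation from the correct fair endpoint stays within the sharp factor $(1+\gamma)^2/(4\gamma)$, and within $9/8$ for equal groups with diffuse counterfactuals.

Our results are at the population level and do not address estimation. The models attaining the full interval in Theorem 3.2 have $\pi=1-\gamma$, and prescribing $\pi$ as well may narrow the interval. Boundary points of $\mathcal S$ are shown only to be limits of attainable points. Theorem 4.2 describes frontiers up to scale and uses rare outcomes, and we do not claim that the constant in Corollary 3.5 is sharp.

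## A PROOFS

### A.1 Proof of Proposition 3.1

(i) Since $Z'$ has the same law as $Z$, the linear map $\phi\mapsto\Delta\phi$ is continuous into $L^2$. Hence $K_\epsilon$ is closed, convex and symmetric. It is invariant under adding elements of $\mathcal N$, so $K_\epsilon=\mathcal N\oplus\epsilon C$. For $h\in\mathcal N$ and $g\in\epsilon C$,

$$\|\phi^\star-h-g\|^2=\|\phi^{\rm cf}-h\|^2+\|m-g\|^2 .$$

The projection theorem gives (i).

(ii) We have $\sqrt{F(\epsilon)}=\operatorname{dist}(m,\epsilon C)$. This is convex and nonincreasing because $C$ is convex and contains $0$. Since $\Delta m=\Delta\phi^\star$, we have $m\in C$. Therefore $\phi^\epsilon_{\rm lin}=\phi^{\rm cf}+\epsilon m$ is feasible, with excess risk $(1-\epsilon)^2V$. The line $(1-\epsilon)\sqrt V$ is the chord of $\sqrt F$ over $[0,1]$, and a convex function that meets its chord at an interior point coincides with it.

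Convexity and the chord bound give continuity on $(0,1]$. At $0$, put $g_\epsilon=\phi^\epsilon-\phi^{\rm cf}$. This family is bounded, and every weak limit point as $\epsilon\to0$ lies in $\bigcap_{\epsilon>0}\epsilon C=\{0\}$. Hence $V\ge F(\epsilon)\ge V-2\langle m,g_\epsilon\rangle\to V$.

(iii) On $\mathcal N^\perp$, the function $\sqrt{\mathcal E}$ is a norm induced by an inner product. Feasibility gives $\mathcal E(g_\epsilon)\le\epsilon^2D$, so

$$\|m-g_\epsilon\|\ge\sqrt{\mathcal E(m-g_\epsilon)}\ge\sqrt D-\sqrt{\mathcal E(g_\epsilon)}\ge(1-\epsilon)\sqrt D .$$

Equality in the last two steps forces $g_\epsilon=\epsilon m$. For $\epsilon<1$, equality throughout therefore implies $V=D$. Conversely, if $V=D$, then (ii) gives equality and $\phi^\epsilon=\phi^\epsilon_{\rm lin}$.

Every $h\in\mathcal N$ satisfies $h(Z)=\mathbb E[h(Z)\mid U]$. Since $V-D=\mathbb E[\mathbb E[m\mid U]^2]$, we have $V=D$ exactly when $\mathbb E[\phi^\star\mid U]=\phi^{\rm cf}(Z)$. If $\mathbb E[\phi^\star\mid U]=h(Z)$ for some $h$, then $h\in\mathcal N$, and $\phi^\star-h$ is orthogonal to all square-integrable functions of $U$. Hence $h=\phi^{\rm cf}$.

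Finally, in a two-group model, $\mathbb E[\phi^\star\mid U]=\phi^\star(Z)-(A-\pi)\delta(U)$, and $A-\pi$ never vanishes. ∎

### A.2 Proof of Theorem 3.2

**The bounds.** The upper bound is Proposition 3.1(ii). Let $L$ be the self-adjoint operator on $\mathcal N^\perp$ with $\langle f,Lf\rangle=\mathcal E(f)$. Its spectrum lies in $[\gamma,1]$. For $g\in\epsilon C$ and $\lambda\ge0$,

$$\|m-g\|^2\ge\|m-g\|^2+\lambda\mathcal E(g)-\lambda\epsilon^2D\ge\langle m,\lambda L(I+\lambda L)^{-1}m\rangle-\lambda\epsilon^2D .$$

The second step minimizes over all $g\in\mathcal N^\perp$, with minimizer $(I+\lambda L)^{-1}m$. For $x\in[\gamma,1]$,

$$\frac{\lambda x}{1+\lambda x}\ge\frac{\lambda(x+\lambda\gamma)}{(1+\lambda)(1+\lambda\gamma)},$$

because the left side is concave, the right side is affine, and they agree at $\gamma$ and at $1$. The spectral theorem now gives $\|m-g\|^2\ge B(\lambda)$. This proves (3).

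If $D=xV$ with $x\in\{\gamma,1\}$ and $x>0$, then $B(\lambda)=V\big(\lambda x/(1+\lambda x)-\lambda x\epsilon^2\big)$. Taking $\lambda x=1/\epsilon-1$, or $\lambda\to\infty$ when $\epsilon=0$, shows that

$$\Phi(\epsilon)=F(\epsilon)=(1-\epsilon)^2V. \tag{6}$$

**A three-state model.** Fix $\gamma\in(0,1)$ and an angle $\theta\in(0^\circ,90^\circ)$. Let $\pi=1-\gamma$ and

$$U=\begin{cases}\tan\theta&\text{with probability }\cos^2\theta,\\ -\cot\theta&\text{with probability }\sin^2\theta,\end{cases}\qquad X=AU .$$

Then $\mathbb EU=0$ and $\mathbb EU^2=1$. The functions

$$1,\qquad e_1=\frac{A-\pi}{\sqrt{\pi\gamma}},\qquad e_\gamma=\frac{X}{\sqrt\pi}$$

form an orthonormal basis of $L^2(P_Z)$. We have $\mathbb E[e_1\mid U]=0$ and $\mathbb E[e_\gamma\mid U]=\sqrt\pi\,U$, so

$$\mathcal E(se_1+te_\gamma)=s^2+\gamma t^2 .$$

Thus $\mathcal N$ consists of the constants, and the spectral gap is $\gamma$ for every $\theta$.

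For $f=se_1+te_\gamma$, put $w(f)=(s,\sqrt\gamma\,t)$, so that $|w(f)|^2=\mathcal E(f)$. The counterfactual gap of $f$ is

$$f(X_1,1)-f(X_0,0)=\frac{s+\sqrt\gamma\,tU}{\sqrt{\pi\gamma}} .$$

Let $b=(\cos\theta,\sin\theta)$ and $b^\perp=(\sin\theta,-\cos\theta)$. At the two values of $U$, this gap equals

$$\frac{\langle w(f),b\rangle}{\sqrt{\pi\gamma}\cos\theta}\qquad\text{and}\qquad\frac{\langle w(f),b^\perp\rangle}{\sqrt{\pi\gamma}\sin\theta}. \tag{7}$$

**The lower endpoint.** Choose $s,t\ge0$ with $s^2+t^2=V$ and $s^2+\gamma t^2=D$. Let $m=se_1+te_\gamma$ and $Y=m(Z)$. If $st=0$, then (6) applies and the interval is a single point. Assume now that $s,t>0$, and define

$$g=\frac{s}{1+\lambda}e_1+\frac{t}{1+\lambda\gamma}e_\gamma .$$

As $\lambda$ increases from $0$ to $\infty$, $\mathcal E(g)$ decreases continuously from $D$ to $0$. Choose $\lambda>0$ with $\mathcal E(g)=\epsilon^2D$.

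The vectors $w=w(m)$ and $w'=w(g)/\epsilon$ have equal length and positive coordinates. They do not depend on $\theta$, so we may choose $\theta$ to make $b$ parallel to $w+w'$. Then

$$\langle w',b\rangle=\langle w,b\rangle,\qquad \langle w',b^\perp\rangle=-\langle w,b^\perp\rangle .$$

By (7), the gap of $g$ is $\epsilon\delta$ at the first value of $U$ and $-\epsilon\delta$ at the second. Hence $g\in K_\epsilon$. (The second gap is nonzero, since $w\ne w'$.) Using $\mathcal E(g)=\epsilon^2D$,

$$\|m-g\|^2=\|m-g\|^2+\lambda\mathcal E(g)-\lambda\epsilon^2D=\frac{\lambda s^2}{1+\lambda}+\frac{\lambda\gamma t^2}{1+\lambda\gamma}-\lambda\epsilon^2D=B(\lambda).$$

So $F(\epsilon)\le B(\lambda)\le\Phi(\epsilon)$. By (3), equality holds and $g$ is optimal.

**The remaining values.** Given finitely many two-group models with the same $\pi$, choose one at random with positive weights, independently of $A$, and record its index in both $U$ and $X$. Norms and constraints then split over the index. Consequently $V$, $D$ and $F(\epsilon)$ are the weighted averages of the component values, and the spectral gap is the smallest component gap.

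Mix the three-state models with targets $\sqrt V e_1$ and $\sqrt V e_\gamma$, using weights for which the average of $V$ and $\gamma V$ is $D$. By (6), the mixture has parameters $(V,D,\gamma)$ and attains the upper endpoint. Mixing it with the lower-endpoint model gives every intermediate value. ∎

### A.3 Proof of Corollary 3.3

The cases $\epsilon\in\{0,1\}$ are immediate. Otherwise, choose $\lambda>0$ with $(1+\lambda)(1+\lambda\gamma)=\epsilon^{-2}$. The terms containing $D$ cancel, leaving $B(\lambda)=y^2V$ with $y=\lambda\epsilon\sqrt\gamma$. The equation for $\lambda$ becomes $y^2+2\sqrt\kappa\,\epsilon y+\epsilon^2=1$. Therefore

$$y=\sqrt{1+(\kappa-1)\epsilon^2}-\epsilon\sqrt\kappa,\qquad \frac{1-\epsilon}{y}=\frac{\sqrt{1+(\kappa-1)\epsilon^2}+\epsilon\sqrt\kappa}{1+\epsilon}\le\sqrt\kappa .$$

This proves (4). The last ratio tends to $\sqrt\kappa$ as $\epsilon\to1$, so the sharpness of $\kappa$ follows once the first inequality is attained.

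In the three-state model, take $s=\sqrt{1+\lambda}$ and $\sqrt\gamma\,t=\sqrt{1+\lambda\gamma}$, and define $g$ as before with this $\lambda$. Then $w(g)/\epsilon$ is $w(m)$ with its coordinates exchanged. Hence $\mathcal E(g)=\epsilon^2D$, and the argument of A.2 applies with $\theta=45^\circ$, that is, with $U=\pm1$. It gives $F(\epsilon)=B(\lambda)=y^2V$.

Now let $\gamma=1/N$ with $N\ge2$, and let $\pi=1/2$. Take $U$ to be a uniform edge of the cube $\{\pm1\}^N$. Let $X_a$ be the endpoint whose number of negative coordinates has parity $a$. Then $X$ is uniform on the cube and determines $A$. The characters $\prod_{i\in S}x_i$ diagonalize $\mathcal E$ with eigenvalues $|S|/N$, so the spectral gap is $1/N$.

Put $e_1=2A-1$ and $e_\gamma=N^{-1/2}\sum_i x_i$. These are orthonormal eigenfunctions with eigenvalues $1$ and $\gamma$. The gap of $se_1+te_\gamma$ along an edge is $2(s\pm\sqrt\gamma\,t)$, with the sign determined by the edge. The same coefficients for $m$ and $g$ therefore give a feasible predictor with excess risk $y^2V$. ∎

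### A.4 Proof of Corollary 3.4

Form a second model with the same law of $(Z,Y)$ in which $U=(X_0,X_1)$ has independent coordinates. In it, a mean-zero predictor can be written as

$$f=c\,\frac{A-\pi}{\sqrt{\pi(1-\pi)}}+(1-A)g_0(X_0)+Ag_1(X_1),\qquad \mathbb Eg_0=\mathbb Eg_1=0 .$$

Direct computation gives

$$\|f\|^2=c^2+(1-\pi)\mathbb Eg_0^2+\pi\mathbb Eg_1^2,\qquad \mathcal E(f)=c^2+\pi(1-\pi)(\mathbb Eg_0^2+\mathbb Eg_1^2).$$

So the fair predictors of the second model are the constants, and its spectral gap is at least $\min(\pi,1-\pi)$.

By absolute continuity, a predictor that is feasible in the original model is feasible in the second. Both models therefore have $\phi^{\rm cf}=\mathbb EY$ and the same $V$, and the original frontier is at least the second. The proof of (4) uses only a lower bound on the spectrum of $L$, so it applies to the second model with $\min(\pi,1-\pi)$ in place of $\gamma$.

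For attainment, we may assume $\pi\ge1/2$ after relabeling the groups. The three-state model of A.3 has $\gamma=1-\pi$. Its $X_0$ is constant, so it satisfies the hypothesis. ∎

### A.5 Proof of Corollary 3.5

We have $d(a\|b)=\int_a^b\frac{t-a}{t(1-t)}\,dt$. Hence $d(a\|b)\ge2(a-b)^2$ always, which gives $F_{\rm CE}\ge2F$. Also $d(a\|b)\le(a-b)^2/(2\rho(1-\rho))$ for $a,b\in[\rho,1-\rho]$.

Clipping to $[\rho,1-\rho]$ preserves $\mathcal N$ and does not increase the distance to $\phi^\star$. So $\phi^{\rm cf}$, and with it $\phi^\epsilon_{\rm lin}$, takes values in this interval. The excess cross-entropy of $\phi^\epsilon_{\rm lin}$ is therefore at most

$$\frac{(1-\epsilon)^2V}{2\rho(1-\rho)}\le\frac{\kappa F(\epsilon)}{2\rho(1-\rho)}\le\frac{\kappa F_{\rm CE}(\epsilon)}{4\rho(1-\rho)}.\qquad∎$$

### A.6 Proof of Theorem 4.1

We first show that constraint (1) can reproduce Euclidean projection onto any cross-polytope that has the target as a vertex.

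**Lemma 1 (reflection model).** *Let $m,k_1,\dots,k_n$ be a basis of $\mathbb R^{n+1}$, and let $Q=\operatorname{conv}(\pm m,\pm k_1,\dots,\pm k_n)$. Let $p_\epsilon$ be the projection of $m$ onto $\epsilon Q$. For every $\pi\in(0,1)$ there is a two-group model with $X\sim N(0,I)$ and $\phi^\star(x,a)=\langle m,x\rangle$ such that, for all $\epsilon\in[0,1]$,*

$$\phi^\epsilon(x,a)=\langle p_\epsilon,x\rangle,\qquad F(\epsilon)=|m-p_\epsilon|^2 .$$

*Proof.* For $\sigma\in\{\pm1\}^n$, define $v_\sigma$ by $\langle v_\sigma,m\rangle=1$ and $\langle v_\sigma,k_i\rangle=\sigma_i$. If $k=c_0m+\sum_{i\ge1}c_ik_i$, then $\max_\sigma|\langle v_\sigma,k\rangle|=\sum_{i\ge0}|c_i|$. Hence

$$\epsilon Q=\{k:\ |\langle v_\sigma,k\rangle|\le\epsilon\ \text{for all }\sigma\}. \tag{8}$$

Let $T_\sigma x=x-2\langle x,v_\sigma\rangle v_\sigma/|v_\sigma|^2$ be the reflection along $v_\sigma$, and let $T_0$ be the identity. Take $U=(G,J)$, where $G\sim N(0,I)$ and $J$ is independent of $G$ and uniform on $\{0\}\cup\{\pm1\}^n$. Set

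$$X_0=G,\qquad X_1=T_JG,\qquad Y=\langle m,X\rangle .$$

Then $X$ is standard Gaussian in each group.

On the event $J=0$ the Bayes gap vanishes. Every feasible predictor therefore satisfies $\phi(x,0)=\phi(x,1)=:f(x)$ almost everywhere. On the event $J=\sigma$, the constraint reads

$$|f(G)-f(T_\sigma G)|\le\frac{2\epsilon\,|\langle G,v_\sigma\rangle|}{|v_\sigma|^2}. \tag{9}$$

By (8), a linear function $\langle k,x\rangle$ is feasible exactly when $k\in\epsilon Q$.

Let $f$ be any feasible function, and put $k=\mathbb E[Gf(G)]$. Then $\langle k,x\rangle$ is the orthogonal projection of $f$ onto the linear functions. The reflection $T_\sigma$ preserves the law of $G$ and negates $\langle G,v_\sigma\rangle$. Together with (9), this gives

$$|\langle k,v_\sigma\rangle|=\tfrac12\Big|\mathbb E\big[\langle G,v_\sigma\rangle\{f(G)-f(T_\sigma G)\}\big]\Big|\le\epsilon\,\frac{\mathbb E\langle G,v_\sigma\rangle^2}{|v_\sigma|^2}=\epsilon .$$

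So the linear part of $f$ is feasible. Since $\phi^\star$ is linear, $\|f-\phi^\star\|^2\ge|k-m|^2$. Minimizing over $k\in\epsilon Q$ proves the lemma. □

**The cone.** Conditions (5) define a closed convex cone of matrices. A positive semidefinite matrix with bounded diagonal has bounded entries, so $\mathcal S$ is also a closed convex cone.

For $t\in\{\epsilon_1,\dots,\epsilon_{n+1}\}$, let $a^t_i=(1-\epsilon_i/t)_+$ for $0\le i\le n$. The matrix $a^t(a^t)^\top$ satisfies (5). Indeed, both sides vanish if $a_i^t=0$. Otherwise (5) reads $\epsilon_ia_i^t\min(1,\epsilon_j/t)\le\epsilon_ja_i^t\epsilon_i/t$, which is true.

The vectors $a^t$ form a triangular matrix with nonzero diagonal, and so do their coordinatewise squares. Hence $\mathcal S$ has nonempty interior, and $R^\circ=\sum_ta^t(a^t)^\top$ is a positive definite solution of (5).

**Proof of (i).** Put $r_i=\phi^\star-\phi^{\epsilon_i}$ and $R_{ij}=\langle r_i,r_j\rangle$. Then $r_0=m$, $r_{n+1}=0$ and $R_{ii}=F(\epsilon_i)$. By Proposition 3.1, $g_i=r_0-r_i$ is the projection of $m$ onto $\epsilon_iC$. For $j\ge1$, both points $\pm(\epsilon_i/\epsilon_j)g_j$ lie in $\epsilon_iC$. The variational inequality for projections gives

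$$\frac{\epsilon_i}{\epsilon_j}\,|\langle r_i,g_j\rangle|\le\langle r_i,g_i\rangle,$$

which is (5).

**Proof of (ii).** Let $f$ be an interior point of $\mathcal S$. For small $\eta>0$, the vector $f-\eta\operatorname{diag}R^\circ$ lies in $\mathcal S$. Adding $\eta R^\circ$ to a matrix representing this vector gives a positive definite solution $R$ of (5) with diagonal $f$.

Choose a basis $r_0,\dots,r_n$ of $\mathbb R^{n+1}$ with Gram matrix $R$. Set $m=r_0$ and $k_i=(r_0-r_i)/\epsilon_i$ for $1\le i\le n$. These vectors again form a basis. Conditions (5) say that

$$|\langle r_i,k_j\rangle|\le\langle r_i,k_i\rangle\quad(1\le j\le n),\qquad |\langle r_i,m\rangle|\le\langle r_i,k_i\rangle .$$

Thus $k_i$ maximizes $\langle r_i,\cdot\rangle$ over the set $Q$ of Lemma 1. Since $r_i=m-\epsilon_ik_i$, the projection of $m$ onto $\epsilon_iQ$ is $\epsilon_ik_i$. Lemma 1 yields a model with $F(\epsilon_i)=|r_i|^2=f_i$ for $0\le i\le n$.

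**Proof of (iii).** Necessity follows from (i), because $\mathcal S$ is closed. For sufficiency, note that $\mathcal S$ is the closure of its interior. By (ii), frontiers approximate $f$ arbitrarily well on every finite set of levels. In particular, $f$ is nonincreasing.

Choose levels such that $f$ drops by at most $\eta$ between consecutive ones, and choose a frontier within $\eta$ of $f$ at those levels. Since both functions are monotone, they differ by at most $2\eta$ everywhere. ∎

### A.7 Proof of Theorem 4.2

The loss is convex, and $(1-t)K_\epsilon+tK_{\epsilon'}\subset K_{(1-t)\epsilon+t\epsilon'}$. Hence $F_{\rm CE}$ is convex. It is nonnegative and vanishes at $1$. This proves necessity.

For sufficiency, piecewise linear interpolation reduces the problem to functions of the form

$$f(\epsilon)=\sum_{j=1}^kc_j(1-\epsilon/t_j)_+,\qquad c_j>0,\quad \sum_jc_j=1,\quad t_j\in(0,1].$$

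**The model.** For small $p>0$, use the following covariate values.

| Value $x$ | Unnormalized mass | Bayes probability $\mu_x$ |
|---|---|---|
| $o$ | $1/p$ | $p$ |
| $v_j$ | $c_j$ | $p^2$ |
| $w_j$ | $p$ | $\frac12\{p+p^2+(p-p^2)/t_j\}$ |

Note that $p\le\mu_{w_j}=O(p)$. Let $U=(X_0,X_1)$ have both marginals proportional to these masses. Give the same small positive probability to each of $(o,w_j)$, $(w_j,o)$, $(v_j,w_j)$ and $(w_j,v_j)$. Put the remainder on the diagonal, so that every diagonal pair also has positive probability. Given $(U,A)$, let $Y$ be Bernoulli with mean $\mu_X$.

The diagonal pairs force $\phi(x,0)=\phi(x,1)=:\phi_x$. The other constraints are

$$|\phi_o-\phi_{w_j}|\le\epsilon(\mu_{w_j}-p),\qquad |\phi_{v_j}-\phi_{w_j}|\le\epsilon(\mu_{w_j}-p^2).$$

These two tolerances sum to $\epsilon(p-p^2)/t_j$. Up to a factor independent of $\phi$ and $\epsilon$, the excess risk is

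$$J(\phi)=p^{-2}d(p\|\phi_o)+p^{-1}\sum_jc_j\,d(p^2\|\phi_{v_j})+\sum_jd(\mu_{w_j}\|\phi_{w_j}).$$

We show that its infimum over feasible predictors tends to $f(\epsilon)$ as $p\to0$.

**Upper bound.** Take $\phi_o=p$ and $\phi_{v_j}=p^2+(p-p^2)(1-\epsilon/t_j)_+$. Their difference is at most the sum of the two tolerances, so some $\phi_{w_j}$ between them is feasible. All these values lie in $[p^2,p]$. The inequality $d(a\|b)\le a\log(a/b)-\log(1-b)$ gives

$$J(\phi)\le f(\epsilon)+O(p\log(1/p)).$$

**Lower bound.** It suffices to consider feasible $\phi$ with $J(\phi)\le2$. We use the Hellinger bound $d(a\|b)\ge(\sqrt a-\sqrt b)^2$. The first term of $J$ gives $(\sqrt p-\sqrt{\phi_o})^2\le2p^2$, so $\phi_o/p\ge1-3\sqrt p$. The constraints then give $\phi_{v_j}/p\ge(1-\epsilon/t_j-3\sqrt p)_+$. Therefore

$$p^{-1}d(p^2\|\phi_{v_j})\ge\Big(\sqrt{\phi_{v_j}/p}-\sqrt p\Big)_+^2\ge(1-\epsilon/t_j)_+-o(1),$$

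uniformly over such $\phi$. Summing over $j$ gives $J(\phi)\ge f(\epsilon)-o(1)$.

Both bounds hold for every $\epsilon\in[0,1]$, and $f(0)=1$. Hence $F_{\rm CE}(\epsilon)/F_{\rm CE}(0)\to f(\epsilon)$ pointwise. The functions are monotone and the limit is continuous, so the convergence is uniform. ∎
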